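# Separating the Accuracy from the Number of Edges in the Maximum Concurrent Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that solves the maximum concurrent flow problem, directed or undirected, to relative error $\epsilon$ in $m^{1+o(1)}k+n^{1+o(1)}k^{14}\epsilon^{-10}$ operations on real numbers. Here $n$, $m$ and $k$ count vertices, edges and commodities. We assume that the integer data, $k$ and $1/\epsilon$ are polynomially bounded in $n$. This removes the factor $1/\epsilon$ from the best previous bound, $m^{1+o(1)}k/\epsilon$, whenever the average degree exceeds a fixed power of $k/\epsilon$.

## 1 Introduction

In the *maximum concurrent flow problem*, $k$ commodities share the capacities of a graph with $n$ vertices and $m$ edges. We seek the largest $\Gamma^*$ such that $\Gamma^*$ times every demand can be routed at once. The resulting linear programs are large, and most work has gone into schemes that reach throughput $(1-\epsilon)\Gamma^*$.

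Shahrokhi and Matula [SM90] gave the first such scheme. Later work brought the cost down to $\tilde O(k\epsilon^{-2})$ minimum-cost flow computations [R95], to $\tilde O(\epsilon^{-2}m(m+k))$ time [GK98], [F00], and to $\tilde O(\epsilon^{-2}n(m+k))$ time [M10]. Bienstock and Raskina [BR00] showed that the older flow deviation method [FGK71] is also an approximation scheme, using $O(\epsilon^{-2}m^3k+m^3k\log m)$ minimum-cost flow computations.

A dependence of $\epsilon^{-1}$ was obtained in [BI06], at the price of a worse dependence on the size of the graph. Sherman [S17] achieved $\tilde O(mk/\epsilon)$ time for undirected graphs. Chen, Graur and Sidford [CGS25] achieved $m^{1+o(1)}k/\epsilon$ for directed graphs, and asked for the right dependence on $\epsilon$ when $k$ is constant. To our knowledge these are the best bounds for few commodities and moderate accuracy (see also [K26]).

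Interior point methods depend only polylogarithmically on $1/\epsilon$, but their bounds are far from linear in $m$. With $\omega$ the matrix multiplication exponent, general linear programming gives $(mk)^{\omega+o(1)}$ [JKZ26]. The bound of van den Brand and Zhang [BZ23] is $\tilde O(k^{2.5}\sqrt m\,n^{\omega-1/2})$ for the exponents known when it was proved.

We show that $\epsilon$ need not multiply the number of edges.

**Theorem 1.1** *Suppose the capacities and demands are integers, and that they, $k$ and $1/\epsilon$ are at most $n^{O(1)}$ in absolute value. There is a randomized algorithm that, with high probability, finds a feasible flow with throughput at least $(1-\epsilon)\Gamma^*$. It uses $O(k\log n)$ maximum flow computations and*
$$\tilde O(mk)+n^{1+o(1)}k^{14}\epsilon^{-10}$$
*further operations on real numbers. The graph may be directed or undirected.*

With the maximum flow algorithm of [CKL22], the total is
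$$m^{1+o(1)}k+n^{1+o(1)}k^{14}\epsilon^{-10}.$$
With the near-linear algorithm announced in [MF26], the first term becomes $\tilde O(mk)$. Up to logarithms, this is the number of entries in the flow returned.

For example, fix $k$ and let $m=n^{1+c}$ for a constant $0<c\le1$. Our algorithm takes almost-linear time for all $\epsilon\ge n^{-c/10}$. At that accuracy the bound of [CGS25] is larger by a factor $n^{c/10-o(1)}$. We obtain no improvement when $m\le nk^{13}\epsilon^{-9}$.

## 2 Definitions

We assume that the graph $(V,E)$ has no loops or parallel edges, and is connected when directions are ignored. Capacities satisfy $1\le u_e\le U$. Commodity $j$ has a nonzero vector $b_j\in\mathbb Z^V$ of net supplies, with zero sum and entries at most $U$ in absolute value. A source-sink pair is a special case. Write $b=(b_1,\dots,b_k)$.

An *arc* $a$ consists of an edge $e$, a commodity $j$, and a permitted direction on $e$. We write $a\in e$ and $u_a=u_e$. Every edge has $q$ arcs, where $q=k$ in a directed graph and $q=2k$ in an undirected one. For *potentials* $\pi=(\pi_1,\dots,\pi_k)$, with $\pi_j\in\mathbb R^V$, let
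$$(B\pi)_a=u_a\big(\pi_j(\text{tail of }a)-\pi_j(\text{head of }a)\big).$$
If $x_a$ denotes the fraction of $u_a$ used by arc $a$, then
$$\Gamma^*=\max\Big\{\gamma:\ B^Tx=\gamma b,\ \ x\ge0,\ \ \sum_{a\in e}x_a\le1\ \ \forall e\Big\}.$$
Routing each commodity separately along simple paths shows that either $\Gamma^*=0$ or $\Gamma^*\ge1/(knU)$. Also $\Gamma^*\le mU$.

Let $L=\log_2n$. The notation $\tilde O$ hides powers of $L$. Hidden constants depend only on the exponents in the hypothesis of Theorem 1.1, and we take $n$ sufficiently large in terms of them. Real arithmetic, including logarithms and powers, has unit cost.

A multigraph is a *$\phi$-expander* if every cut has at least $\phi$ times as many edges as the smaller of the total degrees of its two sides. We use two known tools.

**Theorem 2.1 ([SW19])** *(i) For some $\phi_0=\Theta(L^{-3})$, the edges of a multigraph on at most $n$ vertices with $m'\le n^{O(1)}$ edges can be partitioned into $\phi_0$-expanders, each vertex lying in $O(L)$ of them. This takes time $\tilde O(m')$ and succeeds with high probability.*

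*(ii) (Pruning.) Given the adjacency lists of a $\phi'$-expander and an online sequence of edge deletions, one can deterministically remove further edges so that what remains is always a $\phi'/6$-expander. After $i$ deletions, $O(i/\phi')$ edges have been removed, in total time $O(iL/\phi'^2)$.*

Part (i) is the decomposition of [SW19], repeated on the edges it leaves over. In part (ii), all edges are removed once a fraction $\phi'/10$ has been deleted.

For edge lengths $\ell$ and a vector $x$ on the vertices, write $\|x\|_\ell=\sum_{vv'}\ell_{vv'}|x(v)-x(v')|$.

**Theorem 2.2 (min-ratio cut data structure, [BCK24])** *For some $\alpha=n^{o(1)}$, $\alpha\ge1$, there is a deterministic data structure with the following guarantees over $n^{O(1)}$ operations. It stores a connected multigraph with lengths $\ell$ between $n^{-O(1)}$ and $n^{O(1)}$, a vertex vector $g$ with zero sum, and vertex potentials.*

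- *One may insert or delete an edge, transfer an amount of $g$ between two vertices, or query a potential.*
- *After each operation it holds an implicit direction $x$ with $\|x\|_\ell\le1$, and returns the value $\langle g,x\rangle$. This value is at most $\alpha^{-1}\min\{\langle g,x'\rangle:\|x'\|_\ell\le1\}$.*
- *On request it takes a step, adding $x$ to the potentials. It then reports a set of edges. The set includes every edge whose potential difference has changed by at least the reciprocal of its length since it was inserted or last reported.*

*Each operation takes amortized time $\alpha$, and $T$ steps produce at most $\alpha T$ reports.*

We also need a variant of Cheeger's inequality. Let $H(t)=\min\{t^2,|t|\}$.

**Lemma 2.3** *In a $\phi$-expander with degrees $d_v$ and $\phi\le1$, let the values $t_v$ have degree-weighted median $0$. Then*
$$\sum_vd_vH(t_v)\le8\phi^{-2}\sum_{vv'}H(t_v-t_{v'}).$$

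*Proof.* Treat the positive and negative parts of $t$ separately. It then suffices to obtain the constant $4$ when $t\ge0$ is supported on at most half of the total degree. Integrating the expansion property over the level sets of $H(t)$ gives
$$\phi\sum_vd_vH(t_v)\le\sum_{vv'}|H(t_v)-H(t_{v'})|.$$
If $\Delta=t_v-t_{v'}\ge0$, then
$$H(t_v)-H(t_{v'})\le2\min\{1,t_v\}\Delta\le\tfrac\phi2H(t_v)+\tfrac2\phi H(\Delta),$$
as one checks separately for $\Delta\le1$ and $\Delta>1$. Sum over the edges and rearrange. ■

## 3 The central idea

The flow deviation method alternates between raising the throughput and reducing a barrier function. We follow this pattern, but work with the $nk$ potentials. The flow is a function of the potentials and is written down only at the end.

Define
$$\psi(y)=\begin{cases}-\ln(1-y),&y\le0,\\ (1+y)\ln(1+y),&y\ge0,\end{cases}$$
and let $\sigma(y)=1+|y|$, $h(y)=\psi''(y)$ and $w(y)=h(y)\sigma(y)^2=1+y_+$. We abbreviate $\sigma(y_a)$ to $\sigma_a$, and similarly for $h$ and $w$.

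Put $p=\lceil L^2/\epsilon\rceil$, $P=qp$ and $K=13Pp$. For $y\in\mathbb R^q$, indexed by the arcs of an edge, let
$$N(y)=\Big(1+\sum_a(1+y_a)_+^p\Big)^{1/p}-1,\qquad f(y)=P\,N(y)+\sum_a\psi(y_a).$$
Both functions are convex and twice continuously differentiable. We interpret $\partial_af/P$ as the fraction of capacity used by $a$.

**Lemma 3.1** *(i) If $|z|\le\sigma(y)/2$, then passing from $y$ to $y+z$ changes $\sigma$ by a factor of at most $2$, and $h$ by a factor of at most $4$.*

*(ii) For all $y$ and $z$, $\ \psi(y+z)-\psi(y)-\psi'(y)z\ge\frac1{16}w(y)H(z/\sigma(y))$.*

*(iii) We have $0\le\partial_aN\le1$ and $\sum_a\partial_aN\le q^{1/p}$. Moreover, $h_a\sigma_a\le\psi'(y_a)\le\partial_af$ and $\sigma_a\partial_af\le(2P+1+\ln w_a)w_a$.*

*(iv) Suppose $|z_a|\le\sigma(y_a)/2$ for all $a$. Then the symmetric matrix with entries $\partial_a\partial_{a'}f(y+z)/\sqrt{h(y_a)h(y_{a'})}$ has absolute row sums, and hence spectral norm, at most $4K$.*

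*Proof.* Part (i) holds because $\sigma$ is $1$-Lipschitz and $|(\ln h)'|\le2/\sigma$. By (i), the left side of (ii) is at least $hz^2/8$ for $|z|\le\sigma/2$. By convexity it is at least $h\sigma|z|/16$ for larger $|z|$. This gives (ii).

Let $v_a=(1+y_a)_+/(N+1)$, so that $\sum_a v_a^p\le1$. Then $\partial_aN=v_a^{p-1}$, and Hölder's inequality bounds the sum. This derivative vanishes unless $y_a>-1$, in which case $\sigma_a\le2w_a$. The rest of (iii) follows from the formula for $\psi$.

Finally,
$$\partial_a\partial_{a'}N=\frac{p-1}{N+1}\big([a=a']\,v_a^{p-2}-v_a^{p-1}v_{a'}^{p-1}\big).$$
Whenever $v_a>0$ we have $1/h_a\le4(N+1)$. Since $q^{1/p}\le2$, the row sums in (iv) are at most $12Pp+1\le K$ when $z=0$. Part (i) gives the general case. ■

Fix a trial throughput $\gamma$. Let $\xi(\pi)$ be the vector on the arcs whose block for edge $e$ is $\nabla f((B\pi)_e)$. For $0<\rho\le1$ define
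$$b(\rho)=(1-\rho)P\gamma b+\rho B^T\xi(0),\qquad F_\rho(\pi)=\sum_ef((B\pi)_e)-\langle b(\rho),\pi\rangle .$$
Then $\nabla F_\rho(\pi)=B^T\xi(\pi)-b(\rho)$, so $\pi=0$ minimizes $F_1$.

**OUTLINE**

**A.** Start with $\rho=1$ and $\pi=0$.

**B.** Multiply $\rho$ by $1-\eta$, which moves the demands toward their target.

**C.** Nearly minimize $F_\rho$, and return to **B**.

When $\eta$ is small there are many executions of **C**, but together they lower the objective by only about $\eta mk$. We can therefore afford $1/\eta$ operations per unit of decrease. Choosing $\eta$ as a power of $\epsilon/k$ absorbs the slow convergence caused by the coupling of the commodities.

The difficulty is to carry out **C** without reading the whole graph. We group similar arcs into expanders, replace each expander by a star with a quadratic cost, and estimate its gradient by sampling. This model is valid while no vertex moves far relative to the center of its star. When a vertex does move far, we restore its true arcs. The quadratic cost is a deliberate overestimate, so the restoration lowers the model by enough to pay for reading those arcs.

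## 4 The algorithm

We use the parameters
$$\phi=L^{-4},\qquad C=LK,\qquad \eta=\frac1{\alpha^4q^2C},\qquad M=mq+\frac{nk}{\eta^2},$$
$$G=\eta^2M,\qquad A_0=\frac{\phi^3G}{C},\qquad \mu=\frac1{\lceil8knU/\epsilon\rceil},\qquad\rho_{\min}=\frac\mu{5mnU^2}.$$
Call $\pi$ *balanced* for $F_\rho$ if for every $\pi'$,
$$\langle\nabla F_\rho(\pi),\pi'\rangle+\frac1{16}\sum_aw_aH\big((B\pi')_a/\sigma_a\big)\ge-G, \tag{1}$$
where $w$ and $\sigma$ are evaluated at $B\pi$. By Lemma 3.1(ii) and the convexity of $N$, a balanced $\pi$ minimizes $F_\rho$ to within $G$.

**Clusters.** The arcs are partitioned into *clusters*. A cluster $Q$ contains arcs of one commodity and is an expander when directions are ignored. It has two labels $r_Q$ and $W_Q$, both powers of two. When $Q$ is created, each of its arcs satisfies
$$r_Q\le\sigma_a/u_a<2r_Q,\qquad W_Q\le w_a<2W_Q .$$
In particular $W_Q\ge1$. A *slot* is a pair $s=(v,Q)$, where $v$ is a vertex of $Q$. Its degree in $Q$ is $d_s$, and we put $W_s=W_Q$. Each slot has a *counter*, initially zero.

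Clusters are stored in levels, with level $i$ holding at most $2^i$ arcs.

- To *insert* a batch of arcs, take the least $i$ such that the batch and levels $0,\dots,i$ together have at most $2^i$ arcs. Dissolve the clusters of these levels. Group all these arcs by commodity and current labels, apply Theorem 2.1(i) to each group, and place the result in level $i$.
- To *delete* an arc, apply Theorem 2.1(ii) to its cluster.

Thus a cluster only loses arcs during its lifetime, and it remains a $\phi_0/6$-expander.

**Rounds.** Barrier reduction proceeds in *rounds*, described in Section 4.2. A round returns new potentials, a number $A\ge0$ called its *activity*, and a set of *expelled* arcs. For each slot that retains an arc it also returns a displacement $t_s$, with $|t_s|\le1/8$. If an arc $a\in Q$ from slot $s$ to slot $s'$ is not expelled, then $(B\pi)_a$ changes by $u_ar_Q(t_s-t_{s'})$.

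**Algorithm SD (star descent).** The input $\gamma$ is a multiple of $\mu$ with $2\mu\le\gamma\le mU$.

**Step 0.** (Initialization.) Set $\pi=0$ and $\rho=1$, and insert all arcs.

**Step 1.** (Magnification.) Set $\rho\leftarrow(1-\eta)\rho$.

**Step 2.** (Barrier reduction.) **Repeat:**

> **(a)** Run a round for $F_\rho$ and update $\pi$. Add $|t_s|$ to the counter of each slot that retains an arc.
>
> **(b)** Delete the expelled arcs, and all arcs at slots whose counter exceeds $1/8$. Reinsert them, together with any arcs that were pruned.

**until** the round had activity $A\le A_0$.

**Step 3.** If $\rho>\rho_{\min}$, go to **Step 1**. Otherwise let $y=B\pi$, and give arc $a$ the capacity
$$c_a=u_a\big(\xi_a(\pi)+\psi'(y_a)\big)/P,$$
rounded down to a multiple of $\mu/(2m)$. For each $j$, route $(\gamma-2\mu)b_j$ within these capacities by a maximum flow computation. Return the flows divided by $1+\epsilon/4$.

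**End.**

The counters keep the labels accurate. Each counter is at most $1/8$ when a round starts. So an arc that has not been expelled differs from its value at the creation of its cluster by at most $u_ar_Q/2$, which is at most half of its value of $\sigma$ at that time. By Lemma 3.1(i), such an arc $a\in Q$ satisfies
$$\sigma_a=\Theta(u_ar_Q),\qquad w_a=\Theta(W_Q). \tag{2}$$
This also holds during a round, provided that the displacements of its two slots are at most $1/8$.

### 4.1 Analysis of Algorithm SD

Except in the proof of Theorem 1.1, we assume $\gamma\le\Gamma^*$. We also condition on the success of all expander decompositions. The properties of a round are collected in the next theorem, which is proved in Section 4.2.

**Theorem 4.1** *Suppose a round starts from $\pi$ with $F_\rho(\pi)=O(ML)$, and there are $O(nkL^4)$ slots. With high probability it returns potentials $\pi^+$, and the other outputs described above, such that:*

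*(i) $F_\rho(\pi^+)\le F_\rho(\pi)-A/2+A_0/4$.*

*(ii) If $A\le A_0$, then $\pi^+$ is balanced.*

*(iii) $\sum_sd_st_s^2\le A/C$, where $d_s$ counts the arcs not expelled.*

*(iv) It expels $\tilde O(A/\eta)$ arcs and takes time $\tilde O(A/\eta)+n^{1+o(1)}k^2P^2/\eta^2$.*

The first lemma does not depend on this theorem.

**Lemma 4.2** *Let $\rho_{\min}/4\le\rho\le1$ and $y=B\pi$. Then $F_\rho(0)=O(ML)$, and*
$$F_\rho(\pi)\ge\sum_a\Big((y_a)_++\frac\rho2(-y_a)_+\Big)-O(ML).$$
*In particular, $F_\rho(\pi)\le O(ML)$ implies $\sum_aw_a=O(ML)$ and $\|y\|_1=O(ML/\rho)$.*

*Proof.* We have $F_\rho(0)=mP((q+1)^{1/p}-1)=O(mqL)$.

Since $\gamma\le\Gamma^*$, there is a feasible $x^*$ with $B^Tx^*=\gamma b$. For each edge,
$$N(y_e)\ge\max_{a\in e}(y_a)_+\ge\langle x_e^*,y_e\rangle .$$
Convexity and $N(0)\ge0$ also give $N(y_e)\ge\langle\nabla N(0),y_e\rangle$. Each block of $\xi(0)$ equals $P\nabla N(0)+\mathbf 1$. Combining the two inequalities with weights $1-\rho$ and $\rho$ therefore gives
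$$F_\rho(\pi)\ge\sum_a\big(\psi(y_a)-\rho y_a\big).$$
A summand is at least $y_a-1$ if $y_a\ge0$. It is at least $\rho|y_a|/2-\ln(2/\rho)$ if $y_a\le0$. ■

*Phase $i$* is the $i$th execution of Steps 1 and 2. There are $I=O(L/\eta)$ phases. Write $\rho_i=(1-\eta)^i$, let $\pi^i$ be the potentials at the end of Phase $i$, and let $\pi^0=0$. Define
$$\Lambda(\pi)=\langle P\gamma b-B^T\xi(0),\pi\rangle=\langle Px^*-\xi(0),B\pi\rangle,$$
so that $F_{\rho-\Delta}=F_\rho-\Delta\Lambda$.

**Lemma 4.3** *With high probability, every round satisfies the hypotheses of Theorem 4.1 and every phase terminates. Each $\pi^i$ is balanced for $F_{\rho_i}$ and satisfies $\Lambda(\pi^i)\le O(ML/\rho_i)$.*

*Proof.* Suppose $\pi^i$ is balanced, as $\pi^0$ is. Then
$$F_{\rho_i}(\pi^i)\le F_{\rho_i}(0)+G=O(ML),$$
with a constant independent of $i$. By Lemma 4.2, $F_{\rho_i/2}(\pi^i)\ge-O(ML)$. Subtracting gives the bound on $\Lambda(\pi^i)$.

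Lemma 4.2 also gives $|\Lambda(\pi^i)|=O(PML/\rho_i)$. Since $\eta P\le1$, the next phase starts with objective $O(ML)$. By Theorem 4.1(i), each of its rounds except the last lowers the objective by at least $A_0/4$. The objective is bounded below, so the phase ends. By Theorem 4.1(ii), $\pi^{i+1}$ is balanced.

It follows that $|y_a|\le n^{O(1)}$ whenever labels are assigned, so there are $O(L^2)$ label pairs. There are $O(L)$ levels, and each group contributes $O(nL)$ slots. Hence there are $O(nkL^4)$ slots. The number of rounds is polynomial, so a union bound applies. ■

**Lemma 4.4** *Step 3 returns a feasible flow with throughput $(\gamma-2\mu)/(1+\epsilon/4)$.*

*Proof.* Fix a commodity $j$ and a vertex set $Z$. In (1), let $\pi'_j$ be a large multiple of the indicator of $Z$, and let the other components of $\pi'$ be zero. Letting the multiple tend to infinity gives
$$b(\rho)_j(Z)\le\sum_{a\text{ leaving }Z}u_a\Big(\xi_a+\frac{h_a\sigma_a}{16}\Big)-\sum_{a\text{ entering }Z}u_a\Big(\xi_a-\frac{h_a\sigma_a}{16}\Big),$$
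where the sums range over arcs of commodity $j$. By Lemma 3.1(iii), the right side is at most $P\sum_{a\text{ leaving }Z}c_a$.

Next, $|b(\rho)_j(Z)/P-\gamma b_j(Z)|\le5mnU^2\rho\le\mu$, and rounding loses at most another $\mu$. If $b_j(Z)>0$, then $b_j(Z)\ge1$, so the rounded capacity leaving $Z$ is at least $(\gamma-2\mu)b_j(Z)$. By the max-flow min-cut theorem, the required flow exists.

Finally, $\psi'(y_a)=O(L)$ by Lemma 4.2. Hence for each edge,
$$\sum_{a\in e}c_a/u_e\le q^{1/p}+O(qL/P)=1+O(L/p)\le1+\epsilon/4.\qquad■$$

We now turn to the running time.

**Lemma 4.5** *The total activity of all rounds is $O(\eta ML^2)$. The number of rounds is $R=\tilde O(C/\eta)$.*

*Proof.* Let $A^{(i)}$ be the total activity in Phase $i$, and write $\Lambda_i=\Lambda(\pi^i)$. All rounds of the phase but the last have $A>A_0$. So Theorem 4.1(i) gives
$$\begin{aligned}\frac{A^{(i)}-A_0}4&\le F_{\rho_i}(\pi^{i-1})-F_{\rho_i}(\pi^i)\\&=F_{\rho_{i-1}}(\pi^{i-1})-F_{\rho_{i-1}}(\pi^i)+\eta\rho_{i-1}(\Lambda_i-\Lambda_{i-1})\\&\le G+\eta\rho_{i-1}(\Lambda_i-\Lambda_{i-1}).\end{aligned}$$
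Since $\Lambda_0=0$, summation by parts and Lemma 4.3 give
$$\sum_{i=1}^I\eta\rho_{i-1}(\Lambda_i-\Lambda_{i-1})=\eta\rho_{I-1}\Lambda_I+\sum_{i=1}^{I-1}\eta^2\rho_{i-1}\Lambda_i\le O(\eta ML^2).$$
Also $I(G+A_0)=O(\eta ML)$. This proves the first claim. The second follows from $R\le I+\sum_iA^{(i)}/A_0$. ■

**Lemma 4.6** *Step 0 and all executions of Step 2(b) take total time $\tilde O(M+Rnk)$.*

*Proof.* By Theorem 4.1(iv) and Lemma 4.5, $\tilde O(M)$ arcs are expelled in all.

Consider a slot whose counter passes $1/8$. Its degree has never increased, so its present degree is at most $8\sum d_s|t_s|$, summed over the rounds of its lifetime. In every round $\sum_sd_s\le2M$. By Cauchy–Schwarz and Theorem 4.1(iii), the number of deletions caused by counters is at most
$$8\sum_{\text{rounds}}\sum_sd_s|t_s|\le8\Big(2MR\sum_{\text{rounds}}\frac AC\Big)^{1/2}=\tilde O\Big(\Big(M\cdot\frac C\eta\cdot\frac{\eta M}C\Big)^{1/2}\Big)=\tilde O(M). \tag{3}$$

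Pruning multiplies these counts by $O(1/\phi)$, so there are $\tilde O(M)$ insertions. In a rebuild at level $i\ge1$, more than $2^{i-1}$ of the arcs come from the batch or from lower levels, by the minimality of $i$. We charge the $\tilde O(2^i)$ cost to them. Each insertion is charged $O(L)$ times. Reading the counters costs $\tilde O(nk)$ per round. ■

The cancellation of $C$ and $\eta$ in (3) is what keeps $\epsilon$ out of the leading term.

**Corollary 4.7** *Apart from its $k$ maximum flow computations, Algorithm SD takes time $\tilde O(mk)+n^{1+o(1)}k^{14}\epsilon^{-10}$.*

*Proof.* By Theorem 4.1(iv) and Lemmas 4.5 and 4.6, the time is
$$\tilde O(M)+n^{1+o(1)}k^2CP^2/\eta^3.$$
Substitute $P=\tilde O(k/\epsilon)$, $C=\tilde O(k/\epsilon^2)$ and $1/\eta=n^{o(1)}k^3/\epsilon^2$. ■

*Proof of Theorem 1.1.* Run a binary search over the multiples of $\mu$. Treat $2\mu$ as a success, with the zero flow, and $mU+\mu$ as a failure. A trial succeeds if Algorithm SD returns the flow of Lemma 4.4. It is stopped, and fails, if it exceeds the time bound of Corollary 4.7 or the polynomial bounds on its lengths and labels.

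With high probability, all trials with $\gamma\le\Gamma^*$ succeed. After $O(L)$ trials we therefore have a successful $\gamma\ge\Gamma^*-\mu$. If $\Gamma^*>0$, then $\mu\le\epsilon\Gamma^*/8$, and the throughput obtained is at least
$$\frac{\Gamma^*-3\mu}{1+\epsilon/4}\ge(1-\epsilon)\Gamma^*.\qquad■$$

### 4.2 Proof of Theorem 4.1

Write $F=F_\rho$, $y=B\pi$ and $\xi=\xi(\pi)$, and set
$$\theta=\frac{\phi^3}C,\qquad\kappa=\frac{\phi^4}{\sqrt q},\qquad\lambda=\frac\kappa{8\alpha C},\qquad\beta=\phi^3\eta .$$
Let $d_s^0$ be the degree of slot $s$ at the start of the round. By (2) and Lemma 4.2,
$$\sum_sW_sd_s^0=O(ML). \tag{4}$$

**The model.** The round changes a vector $\delta$, initially zero. This vector has an entry $\delta_j(v)$ for each potential, and an entry $\delta_Q$ for a new vertex, the *center* of $Q$, for each cluster. The current potentials are $\pi+\delta$, with the centers ignored.

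Let $z=B\delta$. For a slot $s=(v,Q)$ of commodity $j$, let
$$t_s=(\delta_j(v)-\delta_Q)/r_Q .$$
An arc $a\in Q$ from $s$ to $s'$ then has $z_a=u_ar_Q(t_s-t_{s'})$.

Let $g_s$ be the sum of $\pm u_ar_Q\xi_a$ over the initial arcs at $s$, with the plus sign for arcs that leave $s$. Then
$$\langle\nabla F(\pi),\delta\rangle=\sum_sg_st_s-\langle b(\rho),\delta\rangle .$$
The round holds estimates $g_s+\nu_s$ of the numbers $g_s$.

An arc is *live* until it is expelled, and a slot is live while it has a live arc. An edge is *closed* if all its arcs are live, and *open* otherwise. Let $d_s$ count the live arcs at $s$, and let $d'_s\le d_s$ count those that belong to closed edges. Put
$$D_e(\delta)=f(y_e+z_e)-f(y_e)-\langle\nabla f(y_e),z_e\rangle .$$
The *model* is
$$\mathcal M(\delta)=\langle\nabla F(\pi),\delta\rangle+\sum_s\nu_st_s+\sum_{e\text{ open}}D_e(\delta)+C\sum_sW_s(d_s+d_s')t_s^2. \tag{5}$$
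The sum of its first two terms can be computed from the estimates. For comparison,
$$F(\pi+\delta)-F(\pi)=\langle\nabla F(\pi),\delta\rangle+\sum_eD_e(\delta). \tag{6}$$

**The data structures.** We keep one copy of Theorem 2.2 for each commodity. Its vertices are $V$ and the centers of that commodity's clusters. Its edges, which we call *links*, are of two kinds. Each link $l$ has a linear form $\zeta_l$.

- A live slot $s$ links its vertex to its center, and $\zeta_s=\sqrt{W_s(d_s+d'_s)}\;t_s$.
- An arc $a$ of an open edge links its two ends, and $\zeta_a=\sqrt{\bar h_a}\,z_a$. Here $\bar h_a$ is the value of $h(y_a+z_a)$ when the edge was last refreshed.

Lengths are chosen so that $\|\delta\|_\ell=\lambda^{-1}\sum_l|\zeta_l(\delta)|$. The graph of links is connected. (If a cluster loses all its arcs, we leave its center attached by one link. The model will no longer depend on that center.)

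The stored vector $g$ is the gradient of $\mathcal M$, with each nonlinear term differentiated at the point where it was last refreshed. To *refresh* a slot, or an open edge, we recompute its contribution to $g$ and reinsert all its links with their current lengths. This takes $O(q)$ operations.

**The round.** Two counts, $T$ and $X$, start at zero.

**R1.** (Estimation.) Estimate each $g_s$ from $\lceil P^2L^2/\beta^2\rceil$ independent uniform samples of its terms. Build the data structures.

**R2.** (Descent.) While some data structure returns a value at most $-6C\lambda^2$, take its step and add $1$ to $T$. Refresh the slot or open edge of every reported link. Apply R3 and R4 exhaustively before the next step.

**R3.** (Expulsion.) If a refreshed slot has $W_st_s^2\ge\theta^2$, add $d_s$ to $X$ and delete its live arcs. For this, use a fresh instance of Theorem 2.1(ii), begun on that cluster in this round. All arcs removed from the cluster are expelled. Insert the links of the edges that become open. Refresh each slot whose $d_s$ or $d'_s$ changed, or remove its link if it is no longer live.

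**R4.** (Correction.) The first time that $d_s\le d_s^0/2$, compute $g_s$ exactly, so that $\nu_s=0$.

When R2 ends, undo the deletions, since Step 2(b) makes the lasting changes to the clusters. Return $\pi^+=\pi+\delta$ and the activity
$$A=C\lambda^2T+C\theta^2X+S,\qquad\text{where }S=C\sum_sW_sd_st_s^2$$
is computed with the live degrees. Part (iii) of the theorem is immediate, because $W_s\ge1$.

We record three invariants. First, the live part of every cluster is a $\phi$-expander, since $\phi\le\phi_0/36$. The number of expelled arcs is $O(X/\phi)$.

Second, each term of $g_s$ is $O(PW_s)$ in absolute value, by (2) and Lemma 3.1(iii). Hoeffding's inequality gives $|\nu_s|\le\beta W_sd_s^0$ for all $s$, with high probability, and we assume this from now on. By R4, between steps we have
$$|\nu_s|\le2\beta W_sd_s. \tag{7}$$

Third, before a step each $\zeta_l$ has changed by at most $\lambda$ since its last refresh. The step changes it by at most another $\lambda$. A slot that survived its last refresh had $\sqrt{W_s}|t_s|<\theta$ at that time. Hence every live slot always satisfies
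$$\sqrt{W_s}\,|t_s|\le\theta+2\lambda\le2\theta . \tag{8}$$
In particular $|t_s|\le1/8$, and (2) holds for all live arcs throughout.

**Lemma 4.8** *Each step lowers $\mathcal M$ by at least $3C\lambda^2$. At the end of the round, for every $\delta'$,*
$$\langle\nabla\mathcal M(\delta),\delta'\rangle\ge-\kappa\sum_l|\zeta_l(\delta')|. \tag{9}$$

*Proof.* Since its last refresh, an arc of an open edge has moved by at most $2\lambda/\sqrt{\bar h_a}$, including the current step. As $h\sigma^2\ge1$, Lemma 3.1(iv) applies around the point of that refresh. The term of a slot is $C\zeta_s^2$. Thus, in the coordinates $\zeta_l$, the Hessian of the nonlinear part of $\mathcal M$ has absolute row sums at most $\max\{4K,2C\}=2C$.

Before a step, the stored gradient $g$ therefore satisfies
$$|\langle\nabla\mathcal M(\delta)-g,\delta'\rangle|\le2C\lambda\sum_l|\zeta_l(\delta')|.$$
A step $x$ has $\sum_l|\zeta_l(x)|\le\lambda$. By Taylor's theorem it changes $\mathcal M$ by at most $-6C\lambda^2+2C\lambda^2+C\lambda^2$.

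At termination, Theorem 2.2 gives $\langle g,\delta'\rangle\ge-6\alpha C\lambda\sum_l|\zeta_l(\delta')|$. Adding the error in $g$ gives (9), because $\kappa=8\alpha C\lambda$. ■

**Lemma 4.9** *Between steps, and at the end, $F(\pi+\delta)\le F(\pi)-A/2+A_0/4$, where $A$ is computed from the current $T$, $X$ and $S$.*

*Proof.* Consider a closed edge $e$. Each of its arcs has $|z_a|=O(\theta)\sigma_a$, by (2) and (8). For an arc $a$, write $s(a)$ and $s'(a)$ for its two slots. Lemma 3.1(iv), (2) and $C=LK$ give
$$D_e(\delta)\le2K\sum_{a\in e}h_az_a^2\le C\sum_{a\in e}W_{s(a)}\big(t_{s(a)}^2+t_{s'(a)}^2\big). \tag{10}$$
The right side is exactly what $e$ contributes to (5) through the numbers $d'_s$. So opening an edge does not raise $\mathcal M$. Lowering a degree $d_s$ does not raise it either. Moreover, a slot that triggers R3 loses its term $CW_sd_st_s^2\ge C\theta^2d_s$. Hence the executions of R3 lower $\mathcal M$ by at least $C\theta^2X$ in all.

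A correction raises $\mathcal M$ by at most
$$\beta W_sd_s^0|t_s|\le\phi^2CW_sd_s^0t_s^2+\frac{\beta^2W_sd_s^0}{\phi^2C}.$$
A corrected slot has lost half its arcs, so the corrected slots have $\sum d_s^0=O(X/\phi)$. By (8), the first terms sum to $O(\phi C\theta^2X)\le C\theta^2X/2$. By (4), the second terms sum to $O(\phi^4LG/C)\le A_0/8$. Together with Lemma 4.8, this gives
$$\mathcal M(\delta)\le-3C\lambda^2T-C\theta^2X/2+A_0/8 .$$

Next, (5), (6) and (10) give
$$F(\pi+\delta)-F(\pi)\le\mathcal M(\delta)-S-\sum_s\nu_st_s .$$
Finally, by (7) and (4),
$$\Big|\sum_s\nu_st_s\Big|\le\frac S2+\frac{2\beta^2}C\sum_sW_sd_s\le\frac S2+\frac{A_0}8 .$$
Combining the last three inequalities proves the lemma. ■

By Lemmas 4.9 and 4.2, $T$ is polynomially bounded, so the round terminates. They also show that $\|y+z\|_1\le n^{O(1)}$ throughout, so the lengths stay in the range that Theorem 2.2 requires. This proves part (i).

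**Lemma 4.10** *If $A\le A_0$ at the end of the round, then $\pi^+$ is balanced.*

*Proof.* Fix $\pi'$ and extend it to a vector $\delta'$ as follows. Give each center the degree-weighted median of the values of $\pi'$ on its live cluster. If the cluster has no live arcs, give the center the value of its one neighbor, so that its link contributes nothing to (9).

Let $z'$ and $t'$ be the quantities that correspond to $\delta'$. In this proof $\sigma$, $h$ and $w$ are evaluated at $\pi^+$. Put
$$\tau_a=z'_a/\sigma_a,\qquad\Sigma=\sum_aw_aH(\tau_a).$$
By Lemma 2.3 and (2),
$$\sum_sW_sd_sH(t'_s)=O(\phi^{-2})\,\Sigma. \tag{11}$$

Differentiating (5) and (6) gives
$$\langle\nabla F(\pi^+),\pi'\rangle=\langle\nabla\mathcal M(\delta),\delta'\rangle+\sum_{e\text{ closed}}\langle\nabla D_e(\delta),\delta'\rangle-\sum_s\big(\nu_s+2CW_s(d_s+d'_s)t_s\big)t'_s .$$
Apply (9) and (7), and note that $\sqrt{h_a}|z'_a|=\sqrt{w_a}|\tau_a|$. We obtain
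$$\langle\nabla F(\pi^+),\pi'\rangle\ge-\sum_a\chi_a\sqrt{w_a}\,|\tau_a|-\sum_{s\text{ live}}\chi_s\sqrt{W_sd_s}\,|t'_s|, \tag{12}$$
with nonnegative coefficients of three kinds.

- For an arc of an open edge, $\chi_a=O(\kappa)$.
- For an arc of a closed edge, $\chi_a=|\partial_af(y_e+z_e)-\partial_af(y_e)|/\sqrt{h_a}$. The row-sum bound of Lemma 3.1(iv), with (2) and (8), gives $\chi_a=O(K\theta)$. The spectral bound shows that the squares of these coefficients, over all closed edges, sum to $O(K^2)\sum_sW_sd_st_s^2=O(CS)$.
- For a live slot, $\chi_s=O\big(\kappa+(C|t_s|+\beta)\sqrt{W_sd_s}\big)$.

Every term of (12) has the form $\chi\sqrt W|t|$, where $W\ge1$ and
$$\chi/\sqrt W=O(\kappa+C\theta+\beta)=O(\phi^3).$$
Let $\vartheta=\phi^2/L$, so that $\chi\le\vartheta\sqrt W$. Then
$$\chi\sqrt W|t|\le\vartheta WH(t)+\chi^2/\vartheta .$$
For $|t|\ge1$ this follows from $\chi\le\vartheta\sqrt W$. For $|t|\le1$ it follows from the arithmetic-geometric mean inequality.

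By (11), the terms $\vartheta WH(t)$ sum to $O(1/L)\Sigma\le\Sigma/16$. It remains to bound $\sum\chi^2$. The open edges have $O(qX/\phi)$ arcs, and there are $O(nkL^4)$ slots. Using (4),
$$\sum\chi^2=O\big(\kappa^2qX/\phi+\kappa^2nkL^4+CS+\beta^2ML\big).$$
Each of the four terms is at most $\phi^3G$:

- $X\le A_0/(C\theta^2)=G/\phi^3$, so the first is at most $\phi^4G$.
- $G\ge nk$, so the second is at most $\phi^7G$.
- $CS\le CA_0=\phi^3G$.
- $\beta^2ML=\phi^6LG$.

Hence $\sum\chi^2/\vartheta=O(\phi L)G\le G$. Substituting in (12) proves (1). ■

This is part (ii), and it remains to prove part (iv).

One sample in R1 costs $O(q)$. So R1, together with reading off the final potentials, takes time $n^{1+o(1)}k^2P^2/\eta^2$.

There are $T\le A/(C\lambda^2)=\tilde O(\alpha^2qC)A$ steps. They produce at most $\alpha T$ reports, each handled in amortized time $O(q\alpha)$. Their total cost is $\tilde O(\alpha^4q^2C)A=\tilde O(A/\eta)$.

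Finally, $X\le A/(C\theta^2)$, so $\tilde O(C)A$ arcs are expelled. Pruning, opening edges, refreshing and correcting cost $\tilde O(q\alpha)$ per expelled arc, which is again $\tilde O(A/\eta)$ in all. This completes the proof of Theorem 4.1. ■

### 4.3 Comments on Algorithm SD

(i) The alternation of magnification and barrier reduction comes from [FGK71] and [BR00]. Their Frank-Wolfe iterations solve flow problems on the whole graph. Algorithm SD does so only in Step 3.

(ii) Replacing the capacity constraint by a high norm, so that the commodities become nearly separable, is in the spirit of the $\ell_{q,p}$ flows of [CY24] and [CGS25]. Descent along approximately best $\ell_1$ directions, with lazily updated gradients, is due to [CKL22]. Lemma 4.8 adapts the dual form of that argument from [BCK24].

(iii) Expanders were used in [BLN20] to find the edges whose slacks change, and in [BZ23] for the same purpose with several commodities. Our level structure follows [BBG22]. Approximating an expander by a star is also a standard device.

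(iv) Two ingredients appear to be new. One is the model (5), whose stars pay for their own replacement during the descent. The other is the accounting in Lemmas 4.5 and 4.6. Directed graphs do not in general have sparse cut approximations, so the sparse model is built from the current potentials and repaired as they move.

### 4.4 Computational outlook

Our result is asymptotic. The data structure of Theorem 2.2 and the high powers of $\log n$ make the algorithm impractical as stated, and we have not analyzed its bit complexity. We have also not tried to optimize the exponents of $k$ and $\epsilon$. The two natural questions left open are whether the second term can be made linear in $k$, and whether it can be reduced to $n^{1+o(1)}/\epsilon$ for fixed $k$.
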